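# A short proof of the strongly polynomial bound for parametric global minimum cuts in graphs and bounded-rank hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study global minimum cuts in a graph or bounded-rank hypergraph with $n$ nodes, $m$ edges and a fixed number $k$ of edge cost functions of arbitrary sign. Aissi, Mahjoub, McCormick and Queyranne proved a strongly polynomial bound on the number of cuts that minimize some parametrized cost, the parameters being restricted so that edge costs are nonnegative and cut costs are positive. We give a short, self-contained proof of their theorem, with the better bound $O(m^kn^2)$. Every edge receives one random threshold, shared by all parameter vectors, and we count the regions formed by the resulting $m$ hyperplanes in $\mathbb R^k$. When the cost functions and parameters are nonnegative, a variant of the count recovers Karger's bound $O(n^{k+1})$.

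**Keywords** Parametric optimization · Multiobjective optimization · Global minimum cut · Random sampling

**Mathematics Subject Classification** 90C31 · 90C29 · 05C40 · 05C65

## 1 Introduction

We study how many cuts can become minimum as the edge costs of a hypergraph vary linearly. Let $G=(V,E)$ have $n\ge2$ nodes and $m$ edges, each edge being a nonempty subset of $V$. We call $G$ *rank-$\rho$* if no edge has more than $\rho$ nodes, so graphs are the case $\rho=2$. A *cut* is a set $X$ with $\emptyset\ne X\subsetneq V$, and $\delta(X)$ is the set of edges that meet both $X$ and $V\setminus X$. For $c:E\to\mathbb R$ we write $c(X)=\sum_{e\in\delta(X)}c(e)$, and $\lambda(c)$ for the least cost of a cut. For $\alpha\ge1$, a cut $X$ is *$\alpha$-approximate* if $c(X)\le\alpha\lambda(c)$.

Now let $c^1,\dots,c^k:E\to\mathbb R$ be cost functions of arbitrary sign, where $k\geq 2$. A vector $\mu\in\mathbb R^{k-1}$ defines the *parametrized objective*
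$$c_\mu=\mu_1c^1+\dots+\mu_{k-1}c^{k-1}+c^k .$$
As in [1], parameters are confined to the *relevant region*
$$M=\{\mu\in\mathbb R^{k-1}: c_\mu(e)\ge0\text{ for all }e\in E,\text{ and }\lambda(c_\mu)>0\}.$$
The function $\mu\mapsto\lambda(c_\mu)$ is concave and piecewise linear, and its number of linear pieces over $M$ is the *combinatorial facet complexity*. In multiobjective terms, a cut that minimizes $c_\mu$ for a positive vector $\mu$ is *supported non-dominated* (SND). A cut is *Pareto optimal* if no other cut is at least as cheap in all $k$ criteria and cheaper in one.

Mulmuley [13] gave the first polynomial bound on the facet complexity, for graphs with one parameter. The main theorem of Aissi, Mahjoub, McCormick and Queyranne [1, Theorem 4] covers all fixed $k$ and $\rho$. It states that $O(m^kn^2\log^{k-1}n)$ cuts minimize $c_\mu$ for some $\mu\in M$, with a further factor $n^\epsilon$, for any $\epsilon>0$, when $\rho\ge5$. Their proof guesses a heaviest edge of the cut and dissects $M$ into regions on which the cost ratios are nearly constant. In each region it applies a bound on the number of approximate cuts. For hypergraphs that bound rests on the analysis of random contraction by Kogan and Krauthgamer [11], which solves a linear program for each contraction step.

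The simplest earlier proof of a bound of this kind that we know is Karger's [9]; we follow the accounts of it in [2, 5, 14]. He views the contraction algorithm for $c_\mu$ as an interleaving of $k$ random edge sequences, one per criterion, and counts the interleavings that matter. This gives $O(n^{k+1})$ cuts, with the analysis of [11] again supplying the hypergraph case. He also treats polynomial costs in one parameter. Interleaving requires each $c^j$ and each $\mu_j$ to be nonnegative. One may reduce to that case by triangulating the cone of nonnegative cost vectors, but the cone can have order $m^{\lfloor(k-1)/2\rfloor}$ extreme rays. For sparse graphs and $k\ge5$, the resulting bound is then weaker than that of [1].

In this paper we prove the theorem of [1] in its full generality, with the bound $O(m^kn^2)$ for every fixed rank. Give each edge a random threshold, and sample the edges whose cost exceeds their threshold. At a suitable scale of the costs, the sample identifies a given minimum cut, up to a constant number of choices, with probability $\Omega(n^{-2})$. The scale and the $k-1$ parameters together form a point of $\mathbb R^k$, and the sample depends only on the position of this point relative to $m$ hyperplanes. Hence only $O(m^k)$ samples occur. The proof needs no contraction algorithm, linear program, interleaving or triangulation, and it does not assume a bound on the number of approximate cuts.

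Several ingredients have precedents. Exponential random scores go back to the contraction algorithm [10]. Our sampling lemma is a hypergraph version of a known method: withhold the edges of the target cut, as Harris and Srinivasan do [8], and follow the expected number of components under exponential clocks, as Gupta, Lee and Li do [7]. See [15] for a recent use of that method, and [6] for another recent derivation of the bound of [11]. Using the same random choices for all parameter vectors is Karger's idea [9], and [1] counts regions of a different, deterministic arrangement. Our contribution is to let the thresholds themselves define the arrangement, which makes the signs of the cost functions irrelevant.

Section 2 proves the sampling lemma and Sect. 3 the main theorem; together they form the whole proof. Section 4 is a supplement, which derives from the same lemma the sharper bounds known for nonnegative cost functions.

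## 2 Sampling approximate minimum cuts for one objective

Let $\tau_e$ ($e\in E$) be independent exponential random variables with mean 1. For a cost function $c$, define the *sample*
$$F(c)=\{e\in E:\tau_e<c(e)\}.$$
If $c\ge0$, the edges belong to $F(c)$ independently, with probabilities $1-\exp(-c(e))$.

For $A\subseteq E$, let $N(A)$ be the number of connected components of $(V,A)$. Given $\alpha\ge1$, say that $A$ *captures* a cut $X$ if
$$A\cap\delta(X)=\emptyset\quad\text{and}\quad N(A)\le2\alpha\rho+2 .$$
A captured cut is a union of components, so **an edge set captures at most $2^{2\alpha\rho+2}$ cuts**.

The next proof uses one observation. Each component is itself a cut, so while there are many components, the edges joining them have large total cost and tend to be sampled.

**Lemma 1** *Let $\rho\ge2$ be an integer and $\alpha\ge1$. Let $c$ be a nonnegative cost function on a rank-$\rho$ hypergraph, scaled so that $\lambda(c)=2\ln n$. Then each $\alpha$-approximate cut $X$ is captured by $F(c)$ with probability at least $\frac12n^{-2\alpha}$.*

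*Proof* Write $\lambda=\lambda(c)$, $D=\delta(X)$ and $d_e(A)=N(A)-N(A\cup\{e\})$, so that edge $e$ meets exactly $d_e(A)+1$ components of $(V,A)$. Every $A\subseteq E$ satisfies
$$\lambda N(A)\le\alpha\rho\lambda+2\sum_{e\notin D}c(e)\,d_e(A).\tag{1}$$
This is clear if $N(A)=1$. Otherwise each component is a cut of cost at least $\lambda$, and we add up these costs. Edge $e$ is counted $d_e(A)+1$ times if $d_e(A)\ge1$, and not at all if $d_e(A)=0$. It is therefore counted at most $\rho$ times, and also at most $2d_e(A)$ times. Using the first bound on $D$, whose total cost is at most $\alpha\lambda$, and the second outside $D$ gives (1).

For $t\ge0$, let $A_t=F(tc)\setminus D$ and $f(t)=\mathbb E\,N(A_t)$. Then $f$ is a multilinear polynomial in the probabilities $p_e=1-\exp(-tc(e))$, $e\notin D$, with partial derivatives $-\mathbb E\,d_e(A_t\setminus\{e\})$. Since $p_e'=c(e)(1-p_e)$, and $d_e(A_t)=0$ whenever $e\in A_t$, we get
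$$f'(t)=-\sum_{e\notin D}c(e)(1-p_e)\,\mathbb E\,d_e(A_t\setminus\{e\})=-\sum_{e\notin D}c(e)\,\mathbb E\,d_e(A_t)\le-\frac\lambda2\bigl(f(t)-\alpha\rho\bigr),$$
where the last step is (1). Thus $(f(t)-\alpha\rho)\exp(\lambda t/2)$ is nonincreasing. As $f(0)=n$ and $\exp(\lambda/2)=n$, it follows that $f(1)\le\alpha\rho+1$.

By Markov's inequality, $N(A_1)\le2\alpha\rho+2$ with probability at least $1/2$. The event $F(c)\cap D=\emptyset$ has probability $\exp(-c(X))\ge n^{-2\alpha}$, and it is independent of $A_1$ because it involves only the thresholds of $D$. When both events occur, $F(c)=A_1$ captures $X$. $\square$

## 3 Minimum cuts with several edge costs of arbitrary sign

We now use the same thresholds for all parameter vectors and count the captured cuts in two ways. For $x\in\mathbb R^k$ let
$$w_x=x_1c^1+\dots+x_kc^k .$$

Recall that $m$ hyperplanes divide $\mathbb R^k$ into at most $\sum_{i=0}^k\binom mi$ open regions [12, Sect. 6.1]. Indeed, the last hyperplane adds one region for each piece into which the others cut it, so the maximum number of regions satisfies $R(m,k)\le R(m-1,k)+R(m-1,k-1)$.

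**Theorem 2** *Let $G$ be a rank-$\rho$ hypergraph, $\rho\ge2$, with edge cost functions $c^1,\dots,c^k$ of arbitrary sign, and let $\alpha\ge1$. The number of cuts that are $\alpha$-approximate for $c_\mu$ for some $\mu\in M$ is at most*
$$2^{2\alpha\rho+3}\,n^{2\alpha}\sum_{i=0}^k\binom mi .$$
*In particular, for fixed $k$ and $\rho$, only $O(m^kn^2)$ cuts minimize $c_\mu$ for some $\mu\in M$.*

*Proof* Let $\mathcal S$ be the set of cuts to be counted. For each $X\in\mathcal S$, choose $\mu\in M$ for which $X$ is $\alpha$-approximate, and put
$$x(X)=\frac{2\ln n}{\lambda(c_\mu)}\,(\mu,1)\in\mathbb R^k .\tag{2}$$
Then $w_{x(X)}$ is a positive multiple of $c_\mu$, is nonnegative, and has minimum cut cost $2\ln n$. Let $Z$ be the number of cuts $X\in\mathcal S$ that are captured by their own sample $F(w_{x(X)})$. By Lemma 1,
$$\mathbb E\,Z\ge\tfrac12\,n^{-2\alpha}\,|\mathcal S|.\tag{3}$$

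Now fix the thresholds and consider the hyperplanes
$$H_e=\{x\in\mathbb R^k:w_x(e)=\tau_e\}\qquad(e\in E),$$
omitting any edge whose $k$ costs are all zero, since it is never sampled. Almost surely none of the finitely many points $x(X)$ lies on one of them. The set $F(w_x)$ is constant on each open region of this arrangement, and each edge set captures at most $2^{2\alpha\rho+2}$ cuts. Hence, almost surely,
$$Z\le2^{2\alpha\rho+2}\sum_{i=0}^k\binom mi.\tag{4}$$
Comparing (3) and (4) proves the bound. The last assertion is the case $\alpha=1$. $\square$

This proves [1, Theorem 4], without the factors $\log^{k-1}n$ and $n^\epsilon$. Each linear piece of $\lambda(c_\mu)$ is the cost function of a cut that is minimum on that piece, and different pieces require different cuts. So we also have:

**Corollary 3** *For fixed $k$ and $\rho$, the combinatorial facet complexity over $M$ of the parametric minimum cut problem in rank-$\rho$ hypergraphs is $O(m^kn^2)$.*

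*Remark 4* A deeper geometric result improves the bound at no further cost. Aronov, Pellegrini and Sharir [4] show that, for fixed $k$, the boundary of a convex set meets $O(m^{k-1}\log m)$ regions of an arrangement of $m\ge2$ hyperplanes in $\mathbb R^k$. The points (2) all lie on the boundary of the convex set $\{x:w_x(Y)\ge2\ln n\text{ for all cuts }Y\}$. Using this count in (4) replaces $O(m^kn^2)$ by $O(m^{k-1}n^2\log m)$.

## 4 Sharper bounds for nonnegative edge cost functions

The bounds in this section are known. We include them because they imply the bicriteria bounds of [1, Theorem 8] and follow quickly from Lemma 1. The idea, which is Karger's interleaving [9] in static form, is to give each criterion its own thresholds. Only the region count (4) changes.

**Theorem 5** (Karger [9]) *Fix $k$, $\rho\ge2$ and $\alpha\ge1$. In a rank-$\rho$ hypergraph with nonnegative edge cost functions $c^1,\dots,c^k$, the number of cuts that are $\alpha$-approximate for $c_\mu$ for some nonnegative $\mu\in M$ is $O(n^{2\alpha+k-1})$.*

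*Proof* Take independent exponential thresholds $\tau^j_e$ with mean 1, for $e\in E$ and $j=1,\dots,k$. For $s\ge0$ and $x\in\mathbb R^k_+$ put
$$F^j(s)=\{e:\tau_e^j<s\,c^j(e)\},\qquad U(x)=F^1(x_1)\cup\dots\cup F^k(x_k).$$
The edges are absent from $U(x)$ independently, with probabilities $\exp(-w_x(e))$, so $U(x)$ has the same distribution as $F(w_x)$. Let $\mathcal S$ be the set of cuts to be counted, and define $x(X)\ge0$ by (2) with $\mu\ge0$. Then (3) holds for the number $Z$ of cuts $X\in\mathcal S$ captured by $U(x(X))$.

Fix the thresholds. Since $F^j(s)$ grows with $s$, its components are determined by their number. The components of $U(x)$, and hence the cuts it captures, are therefore determined by
$$\nu(x)=\bigl(N(F^1(x_1)),\dots,N(F^k(x_k))\bigr)\in\{1,\dots,n\}^k .$$

Suppose that two of the points $x(X)$, say $x$ and $y$, had $\nu_j(x)<\nu_j(y)$ for every $j$. Then $x_j>y_j$ for every $j$, so $x\ge\theta y$ for some $\theta>1$, and $\lambda(w_x)\ge\theta\lambda(w_y)$. This is impossible, as both minimum cut costs equal $2\ln n$. Thus each line parallel to $(1,\dots,1)$ contains at most one of the vectors $\nu(x(X))$.

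The grid $\{1,\dots,n\}^k$ is covered by at most $kn^{k-1}$ such lines, namely those through its points with a coordinate equal to 1. Hence $Z\le2^{2\alpha\rho+2}kn^{k-1}$, and (3) gives the result. $\square$

The Pareto bound below is due to Beideman, Chandrasekaran and Xu [5], who report that Zenklusen obtained it independently. The reduction to approximate cuts goes back to Armon and Zwick [3].

**Corollary 6** *Fix $k$ and $\rho\ge2$. A rank-$\rho$ hypergraph with $k$ nonnegative edge cost functions, each positive on every cut, has $O(n^{k+1})$ SND cuts and $O(n^{3k-1})$ Pareto optimal cuts. For $k=2$ these bounds are $O(n^3)$ and $O(n^5)$.*

*Proof* Here $M$ contains all nonnegative vectors, so the first bound is Theorem 5 with $\alpha=1$.

Let $X$ be Pareto optimal and put $\mu_j=c^k(X)/c^j(X)$ for $j<k$, so that $c_\mu(X)=k\,c^k(X)$. Every cut $Y$ has $c^j(Y)\ge c^j(X)$ for some $j\le k$, and therefore $c_\mu(Y)\ge c^k(X)$. Thus $X$ is $k$-approximate for $c_\mu$, and Theorem 5 applies with $\alpha=k$. $\square$

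## 5 Conclusion

We have derived the strongly polynomial bound of [1] from one sampling lemma and the number of regions of a hyperplane arrangement. For fixed $k$ and $\rho$, the argument gives $O(m^kn^2)$ parametric minimum cuts over the whole relevant region, whatever the signs of the cost functions. For nonnegative cost functions and parameters, the same lemma gives Karger's $O(n^{k+1})$. Our proof does not close the gap between these two cases.

**Open Problem** For fixed $k\ge3$ and $\rho\ge2$, does the bound $O(n^{k+1})$ hold over all of $M$ when the cost functions have arbitrary sign?
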